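\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\medskip\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Submodularity of Activity in Ising Networks\\ via One Bias at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ising models describe networks of binary elements that influence one another in the presence of noise. Lynn and Lee showed that, for non-negative interactions and biases, the total activity is a monotone submodular function of the set of nodes forced to be active. Their proof rests on the correlation inequalities of Griffiths and of Griffiths, Hurst, and Sherman (GHS). We give a short induction that uses no correlation inequality, duplicated system, series expansion, or derivative. Without bias, the claim reduces by symmetry to a smaller network. Switching on one bias then amounts to activating one node at random, and a single identity shows that this preserves the claim. The GHS inequality follows as a corollary. The same induction also proves the concavity conjecture of Sylvester that Lynn and Lee assume in their analysis of gradient ascent.
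\end{abstract}

\section{Introduction}

In a population of neurons or of people, stimulating one member changes the behavior of many others. The Ising model is a standard description of such collective responses, and it raises a basic question of control: where should a limited amount of outside influence be spent in order to make the network as active as possible?

\citet{LL18} study this question in two settings. In the discrete setting, a few nodes are forced to be active. Their main guarantee (their Theorem 5) says that the total activity is monotone and submodular in the chosen set whenever the interactions and biases are non-negative, so that greedy selection comes within a factor $1-1/e$ of the optimum. In the continuous setting, the biases are adjusted by real amounts. There, their guarantee for gradient ascent (their Theorem 3) is conditional on a conjecture of \citet{Syl83}.

Our main contribution is an elementary proof of the discrete theorem at full strength. It trades activations and biases for one another. An activated node is a bias on its neighbors, which lets us shrink the network. A bias is a random activation, which lets us start from the unbiased network, where symmetry does the work. The whole argument consists of these two observations and the proof of Theorem 2. Afterwards we reuse the induction to prove the conjecture from the continuous setting.

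\subsection{Related Work}

The use of submodularity in influence maximization goes back to \citet{KKT03}, and the Ising version of the problem to \citet{LL16}. Submodularity for Ising networks was obtained by \citet{LL18} and, node by node, by \citet[Theorem 3.6]{BKMM18}. Both deduce it from the GHS inequality \citep{GHS70}, which carries the difficulty.

The GHS inequality has graphical proofs, including the original one (see also \citealp{Aiz25}). \citet{Leb74} derived it from two copies of the system and the GKS and FKG inequalities. The simplest self-contained proof that we know is that of \citet{EM75}. It takes four independent copies, changes variables orthogonally, expands the Boltzmann weight in a power series, checks the sign of every mixed moment at a single site, and identifies the third cumulant with a moment of the new variables. To reach submodularity, one then integrates over two biases and lets them tend to infinity. The proof below needs none of these steps. It handles only the activities that appear in the statement, and it gives monotonicity at the same time. A proof of the GHS inequality without copies, based on a parabolic maximum principle, has been announced by \citet{ABBD26}.

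The closest earlier work in method is that of \citet[Section 2]{DSS23}. To prove a different inequality, they induct on the number of nodes and the number of positive field entries, and they write a positive field as a mixture of zero and infinite field. We take both devices from them. Their induction is also used by \citet{ABBD26} and \citet{Ho26}, and the mixture is the coupling of \citet{ES88} applied to a single field term. The principle that a random activation with submodular probability preserves submodularity is the one-node case of a theorem of \citet{MR10}; we verify what we need directly. What we add is the observation that submodularity of the activities is by itself a sufficient induction hypothesis, because the weight in the mixture is determined by one of those activities.

\section{Ising Influence Maximization}

An Ising system on $n$ nodes, with interactions $J$ and biases $\bm b$, is the distribution
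\begin{equation}
P(\bm\sigma)=\frac1Z\exp\Big(\frac12\sum_{i\ne j}J_{ij}\sigma_i\sigma_j+\sum_i b_i\sigma_i\Big),
\qquad \bm\sigma\in\{\pm1\}^n .
\end{equation}
Only the symmetric part of $J$ matters, so we take $J_{ij}=J_{ji}$. Averages under $P$ are written $\av{\cdot}$. Inequalities such as $J\ge0$ are meant entrywise, and ``increasing'' and ``decreasing'' are meant weakly.

\subsection{Problem Statement}

To \emph{activate} a set $V$ of nodes is to send their biases to $+\infty$ or, equivalently, to condition on $\sigma_i=1$ for all $i\in V$. Let $\av{\cdot}_V$ be the conditional average. The activity of a node $u$ and the total activity are
\[
m_u(V)=\av{\sigma_u}_V,\qquad \mathcal M(V)=\sum_u m_u(V).
\]

\head{Problem 1 \citep{LL18}.} Let $J$, $\bm b$, and a budget $H$ be given. In the discrete setting, maximize $\mathcal M(V)$ over $|V|\le H$. In the continuous setting, maximize $\sum_u\av{\sigma_u}$ over the biases $\bm b+\bm h$ with $|\bm h|_p\le H$, for a fixed $p\ge1$.

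\medskip
Write $V+i$ for $V\cup\{i\}$. For a set function $f$, let $\Delta_i f(V)=f(V+i)-f(V)$, which is zero if $i\in V$. The function $f$ is \emph{monotone and submodular} if every $\Delta_i f$ is non-negative and decreasing. This is equivalent to the single condition
\begin{equation}\label{sub}
\Delta_i f(V+j)\le\Delta_i f(V)\qquad\text{for all } V,\ i,\ j,
\end{equation}
since the case $j=i$ reads $0\le\Delta_i f(V)$.

\section{Exchanging Activations and Biases}

\paragraph{An activation is a bias.}
Setting $\sigma_x=1$ turns the term $J_{ux}\sigma_u\sigma_x$ into $J_{ux}\sigma_u$. Once $x$ is activated, the other $n-1$ nodes therefore form an Ising system with biases $b_u+J_{ux}$. These are non-negative if $J\ge0$ and $\bm b\ge0$.

\paragraph{A bias is a random activation.}
Take a system with $b_x=0$, and denote its averages by $\av{\cdot}^0_V$ and its activities by $f_u(V)$. Now raise $b_x$ to $\beta\ge0$. This multiplies the weight of $\bm\sigma$ by
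\[
e^{\beta\sigma_x}=e^{-\beta}\big[1+c(1+\sigma_x)\big],\qquad c=\tfrac12(e^{2\beta}-1)\ge0 .
\]
Since $1+\sigma_x$ is twice the indicator of $\sigma_x=1$, every function $A$ of $\bm\sigma$ satisfies $\av{A(1+\sigma_x)}^0_V=(1+f_x(V))\av{A}^0_{V+x}$. After normalizing, the new averages are
\begin{equation}\label{mix}
\av{A}_V=r(V)\av{A}^0_V+\big(1-r(V)\big)\av{A}^0_{V+x},
\qquad r(V)=\frac1{1+c\,(1+f_x(V))}\in(0,1].
\end{equation}
This holds for every $V$, whether or not it contains $x$.

\section{The Discrete Setting}

\subsection{A Greedy Algorithm}

For an integer budget $1\le H\le n$, the greedy algorithm starts from $V=\emptyset$ and, $H$ times, adds a new node $i$ that maximizes $\Delta_i\mathcal M(V)$. Its guarantee comes from the next theorem, which contains Theorem 5 of \citet{LL18}.

\subsection{Theoretical Guarantee}

\head{Theorem 2.} If $J\ge0$ and $\bm b\ge0$, then every $m_u$ is non-negative, monotone, and submodular. Hence so is $\mathcal M$.

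\pf We induct on $n$, the case $n=0$ being empty. Fix $J$ on $n$ nodes. We first treat $\bm b=0$, and then switch on the biases one at a time.

\smallskip
\emph{Step 1: zero bias.} We must check, for each $V$, that $m_u(V)\ge0$ and that $m_u$ satisfies \eqref{sub} at $V$. If $V$ contains a node $x$, both follow from the induction hypothesis for the system on $n-1$ nodes obtained by activating $x$. (For $x$ itself, $m_x(V)=1$, and \eqref{sub} is an equality if $x$ is one of $u,i,j$.)

It remains to treat $V=\emptyset$. By the symmetry $\bm\sigma\mapsto-\bm\sigma$, any product of an odd number of spins has average zero. Activating $i$ is reweighting by $1+\sigma_i$. Hence $m_u(\emptyset)=0$ and $m_u(\{i\})=\av{\sigma_u\sigma_i}$, and for all $u,i,j$, distinct or not,
\begin{equation}\label{zero}
m_u(\{i,j\})=\frac{\av{\sigma_u(1+\sigma_i)(1+\sigma_j)}}{\av{(1+\sigma_i)(1+\sigma_j)}}
=\frac{m_u(\{i\})+m_u(\{j\})}{1+m_i(\{j\})}\le m_u(\{i\})+m_u(\{j\}).
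\end{equation}
The inequality holds because activities at non-empty sets are non-negative, as just shown. This is \eqref{sub} at $V=\emptyset$.

\smallskip
\emph{Step 2: one more bias.} Suppose that the activities $f_u$ of a system with $b_x=0$ are all non-negative, monotone, and submodular. Raise $b_x$ to $\beta\ge0$. By \eqref{mix}, the new activities are
\[
m_u(V)=r(V)f_u(V)+\big(1-r(V)\big)f_u(V+x)\ge0 .
\]
The weight $r$ is decreasing, because $r(V)-r(V+i)=c\,r(V)\,r(V+i)\,\Delta_i f_x(V)\ge0$. Subtracting $m_u(V)$ from $m_u(V+i)$ gives
\begin{equation}\label{key}
\begin{split}
\Delta_i m_u(V)={}&r(V)\,\Delta_i f_u(V)+\big(1-r(V)\big)\,\Delta_i f_u(V+x)\\
&+c\,r(V)\,r(V+i)\,\Delta_i f_x(V)\,\Delta_x f_u(V+i).
\end{split}
\end{equation}
The first line is a weighted average of $\Delta_i f_u(V)\ge\Delta_i f_u(V+x)\ge0$. As $V$ grows, both quantities decrease, and so does the weight on the larger one. The second line is a product of non-negative decreasing functions of $V$. Thus $\Delta_i m_u$ is non-negative and decreasing.

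Applying Step 2 once at each node takes us from zero bias to $\bm b$. \done

The approximation ratio follows in the usual way. \citet{NWF78} proved that, for a monotone submodular $F$ with $F(\emptyset)=0$, the greedy set of size $H$ has value at least $(1-1/e)\max_{|W|\le H}F(W)$. Taking $F=\mathcal M-\mathcal M(\emptyset)$ and using $\mathcal M(\emptyset)\ge0$, we find that the greedy set $V$ satisfies
\[
\mathcal M(V)\ge(1-1/e)\max_{|W|\le H}\mathcal M(W).
\]

\subsection{Relationship Between Submodularity and the GHS Inequality}

The two inequalities on which the earlier proofs rely can now be read off from Theorem 2.

\head{Corollary 3 \citep{Gri67,GHS70}.} If $J\ge0$ and $\bm b\ge0$, then $\partial\av{\sigma_u}/\partial b_i\ge0$ and $\partial^2\av{\sigma_u}/\partial b_i\partial b_j\le0$ for all $u,i,j$.

\pf Let $g(\bm b)=\av{\sigma_u}$. Attach two new unbiased leaves, one to $i$ and one to $j$, by interactions of strength $\varepsilon>0$. Summing over the state of a leaf gives the constant $2\cosh\varepsilon$, while activating it adds $\varepsilon$ to the bias of its neighbor. Theorem 2 for the enlarged system therefore gives
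\[
0\le g(\bm b+\varepsilon\bm e_i+\varepsilon\bm e_j)-g(\bm b+\varepsilon\bm e_j)\le g(\bm b+\varepsilon\bm e_i)-g(\bm b),
\]
where $\bm e_i$ is the $i$th coordinate vector. Since $g$ is smooth, both claims follow from the first and second difference quotients as $\varepsilon\to0$. \done

\section{The Continuous Setting}

Nothing in this section is needed for Theorem 2. Corollary 3 gives the sign of each entry of the Hessian of $\av{\sigma_u}$, whereas concavity requires the Hessian to be negative semidefinite. That is the conjecture of \citet{Syl83}, in the form stated as Conjecture 2 by \citet{LL18}. We know of no earlier proof. It follows from the same induction, with one square to complete.

\subsection{Conditions for Optimality}

\head{Theorem 4.} If $J\ge0$, then every $\av{\sigma_u}$ is a concave function of $\bm b$ on $[0,\infty)^n$.

\pf Let $\kappa(A,B,C)=\av{(A-\av A)(B-\av B)(C-\av C)}$. This form is symmetric and trilinear, and it ignores additive constants. The second derivative of $\av{\sigma_u}$ in a direction $\bm a\in\mathbb R^n$ is $\kappa(\sigma_u,X,X)$ with $X=\sum_i a_i\sigma_i$. It therefore suffices to prove, for $\bm b\ge0$, that
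\begin{equation}\label{conc}
\kappa(\sigma_u,X,X)\le0\qquad\text{for every node $u$ and every affine function $X$ of $\bm\sigma$.}
\end{equation}
We induct on $n$ as before. At $\bm b=0$, the left side vanishes by symmetry. Suppose that \eqref{conc} holds for a system $P^0$ with $\bm b\ge0$ and $b_x=0$, and raise $b_x$.

Let $P^1$ be $P^0$ with $x$ activated. Under $P^1$ the spin $\sigma_x$ is constant, so $P^1$ satisfies \eqref{conc} by the induction on $n$. By \eqref{mix} with $V=\emptyset$, the new distribution is $P^t=(1-t)P^0+tP^1$ for some $t\in[0,1]$. We mark its averages and its form $\kappa$ with the superscript $t$. The density of $P^1$ with respect to $P^0$ is
\[
D=\lambda(1+\sigma_x),\qquad \lambda=1/(1+\av{\sigma_x}^0)>0,
\]
and so $\av{A}^t=\av{A}^0+t\av{A(D-1)}^0$ for every $A$.

Put $U=\sigma_u-\av{\sigma_u}^0$, and shift $X$ so that $\av X^0=0$. Let $\alpha=\av U^1$ and $\gamma=\av X^1$. Monotonicity in Theorem 2 gives $\alpha\ge0$. We have $\av U^t=t\alpha$ and $\av X^t=t\gamma$, so
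\[
\kappa^t(U,X,X)=\av{UX^2}^t-t\alpha\av{X^2}^t-2t\gamma\av{UX}^t+2t^3\alpha\gamma^2 .
\]
This equals an affine function of $t$ plus $-t^2Q+2t^3\alpha\gamma^2$, where
\[
Q=\alpha\,\kappa^0(D,X,X)+2\gamma\,\kappa^0(U,X,D).
\]
Eliminating the affine part by means of the values at $t=0$ and $t=1$, we obtain
\begin{equation}\label{chord}
\kappa^t(U,X,X)=(1-t)\kappa^0(U,X,X)+t\,\kappa^1(U,X,X)+t(1-t)\big[Q-2(1+t)\alpha\gamma^2\big].
\end{equation}

Only the second term of $Q$ has no definite sign. To absorb it, introduce the affine function $Y=X+t\gamma D$. Since $D^2=2\lambda D$, we have $\kappa^0(U,D,D)=\av{U(D-1)^2}^0=2(\lambda-1)\alpha$, and therefore
\[
\kappa^0(U,Y,Y)=\kappa^0(U,X,X)+2t\gamma\,\kappa^0(U,X,D)+2t^2(\lambda-1)\alpha\gamma^2 .
\]
Substituting this into \eqref{chord} yields
\[
\begin{split}
\kappa^t(U,X,X)={}&(1-t)\kappa^0(U,Y,Y)+t\,\kappa^1(U,X,X)\\
&+t(1-t)\,\alpha\,\big[\lambda\,\kappa^0(\sigma_x,X,X)-2(1+t\lambda)\gamma^2\big].
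\end{split}
\]
Every term on the right is non-positive, by \eqref{conc} for $P^0$ and $P^1$. Switching on the biases one at a time completes the induction. \done

In particular, for $J\ge0$ and $\bm b\ge0$, the continuous objective in Problem 1 is concave on the convex set $\{\bm h\ge0:|\bm h|_p\le H\}$, and each of its local maxima on that set is a maximum over the set. Theorem 4 is the conjectural hypothesis of Theorem 3 of \citet{LL18}. We do not revisit their convergence analysis of gradient ascent.

\section{Conclusions}

Diminishing returns in an Ising network with non-negative parameters come from two identities. Equation \eqref{zero} establishes them for the first two activations in an unbiased network, and equation \eqref{key} carries them across the addition of a bias. The greedy guarantee and the GHS inequality follow, and a parallel induction gives concavity in the continuous setting.

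\paragraph{Future Work.}
Step 2 of the proof of Theorem 2 uses the Ising model only through the mixture \eqref{mix}. It is natural to ask which other models of noisy influence admit such a mixture together with an analogue of \eqref{zero}. Random-cluster models are a first candidate.

\end{document}
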